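# Optimal and Nearly Optimal Mistake Bounds for Multi-Valued Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $k$-ary perceptron divides its input space into $k$ classes with parallel hyperplanes. Obradovic and Parberry showed that it can learn a function of separation $\lambda$, height $h$ and width $d$ with $O(khd^2\lambda^{-2}\log(nk))$ mistakes. An algorithm with the same latency and only $O(khd\lambda^{-2}\log(n+k))$ mistakes is given. If separation is promised only on the examples presented, this is optimal in all five parameters. If it is promised on all inputs, the factor $\lambda^{-2}$ can be reduced as well. A second algorithm, of unrestricted latency, makes $khd(\lambda^{-1}+k^{-1/2}\lambda^{-3/2})$ mistakes up to logarithmic factors, and the first term is shown to be necessary. For $k=2$ this improves on Littlestone's winnow bound while still using a single perceptron.

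## 1 Introduction

Obradovic and Parberry [14] extended the winnow algorithm of Littlestone [10,11] to neurons with $k$ logic levels. Their Theorem 4.6 states that an $n$-input, positive, $(\lambda,h,d)$-separable function can be learned on a single $k$-ary perceptron with latency $O(n+k)$ and mistake bound

$$\left(\frac{14d^2\log((k-1)(n+k-2))}{\lambda^2}+\frac{5d}{\lambda}\right)(k-1)h+\frac{8d^2}{\lambda^2}.$$

We improve the dependence on both the width and the separation. Put $K=k-1$ and $\Lambda=Khd/\lambda$. For $h\ge4$, $\lambda\le1/2$ and $n\ge(\Lambda/\lambda)^2$, the bound above is $\Theta(d\lambda^{-1}\Lambda\log n)$, and our results are as follows.

| Separation holds on | Upper bound | Latency | Lower bound |
|---|---|---|---|
| the examples presented | $O(\lambda^{-1}\Lambda\log n)$ | $O(n+k)$ | $\Omega(\lambda^{-1}\Lambda\log n)$ |
| all inputs | $O\big((1+(K\lambda)^{-1/2})\Lambda\log^2\!\Lambda\,\log n\big)$ | unrestricted | $\Omega(\Lambda\log n)$ |

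The first upper bound applies in both settings. The second lower bound requires $d\le1/\lambda$ or $d\ge4K\lambda$, and we show that widths between $1/\lambda$ and $K\lambda$ yield no new functions.

To our knowledge, later work has not improved the bound of [14] in these parameters. The ranking perceptron of Crammer and Singer [4] and the cutting plane method of Maass and Turán [12] have bounds polynomial in $n$. The multiplicative algorithm of Manwani [13] is logarithmic in $n$, but its bound is quadratic in the reciprocal of an $\ell_1$ margin, and that margin can be of order $1/\Lambda$ here. For $k=2$, Sabato et al. [16] proved that a winnow-type rate is optimal for real weights under the hinge loss. The halving algorithm [10] depends better on $\lambda$, but its hypotheses are not perceptrons. The general conversion of Hanneke, Livni and Moran [8] restricts the hypotheses at the price of a Helly number, and this price cancels the gain (see Section 5).

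Four sections follow this one. Section 2 fixes the model. Section 3 presents the algorithm of linear latency, and Section 4 the lower bounds. Section 5 presents the algorithm that breaks the $\lambda^{-2}$ rate.

## 2 A Framework for Learning from Counterexamples

Let $k\ge2$, $\mathbf Z_k=\{0,\ldots,K\}$ and $N=n+K$. A *representation* $(u,t)$ consists of weights $u\in\mathbf R^n$ and thresholds $t_1\le\cdots\le t_K$. It computes the function $f(x)=|\{j:u\cdot x\ge t_j\}|$. The $j$th *slice* of $f$ is the Boolean function that indicates whether $f(x)\ge j$.

**Definition.** Let $X\subseteq\mathbf Z_k^n$, $0<\lambda\le1$ and $d\ge1$. A function $f:X\to\mathbf Z_k$ is *$(\lambda,h,d)$-separable* if it has a representation with $u\ge0$ and $t_1>0$ such that:

- (*separation*) for all $x\in X$ and all $j$, either $u\cdot x\ge t_j$ or $u\cdot x\le(1-\lambda)t_j$;
- (*width*) $t_K/t_1\le d$;
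- (*height*) $\sum_iu_i/t_K+1-t_1/t_K\le h$.

We call $f$ *total* if $X=\mathbf Z_k^n$. The total functions are the positive separable functions of [14]. When $k=2$ we always take $d=1$.

A learning algorithm repeatedly outputs a *hypothesis*. If the hypothesis differs from the target $f$ on $X$, an adversary returns a point of disagreement $x\in X$ together with $f(x)$, and a *mistake* is counted. The algorithm has no other access to $f$. It learns *on a single perceptron* if every hypothesis is a representation, with weights of any sign. Its *latency* is the unit-cost time between successive hypotheses.

Unless stated otherwise, a representation of a target is scaled so that $t_1=1$. With $W=\sum_iu_i$, the height condition then reads $W+t_K-1\le ht_K$. Hence

$$W\le hd\qquad\text{and}\qquad KW+t_K\le Khd+1.\tag{1}$$

If $f$ is not identically zero, then $KW\ge1$, so $Kht_K\ge KW+K(t_K-1)\ge t_K$. Thus $Kh\ge1$ in all cases of interest.

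**Lemma 2.1** *Suppose $(u,t)$ has separation $\lambda$ on $\mathbf Z_k^n$. If $u_i<\lambda t_j$, then the $j$th slice does not depend on $x_i$.*

**Proof:** A unit change in $x_i$ changes $u\cdot x$ by less than $\lambda t_j$. It therefore cannot carry the sum across the gap between $(1-\lambda)t_j$ and $t_j$. □

## 3 A k-ary Winnow Algorithm Linear in the Width

The unary slice function of [14] expresses each threshold by its distance below $t_K$. This turns the separation $\lambda$ into $\lambda/d$, which is then squared. We instead build the thresholds upward from zero, and update them in the direction opposite to the weights.

**Definition.** A vector $v\in\mathbf R^N$ with $v\ge0$ *describes* the hypothesis with weights $w_i=v_i/K$ and thresholds $s_j=v_{n+1}+\cdots+v_{n+j}$. Put $\theta=1-\lambda/2$ and $t_0=0$. The *code* of a representation $(u,t)$ is

$$z=\big(Ku_1,\ldots,Ku_n,\ \theta(t_1-t_0),\ldots,\theta(t_K-t_{K-1})\big).$$

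Suppose the hypothesis takes the value $p\ne f(x)$ at $x$. If $f(x)>p$, put $j=p+1$ and $\sigma=1$. Otherwise put $j=p$ and $\sigma=-1$. The *error vector* of this mistake is

$$c=\sigma\big(-x_1/K,\ldots,-x_n/K,\ \underbrace{1,\ldots,1}_{j},0,\ldots,0\big)\in[-1,1]^N.$$

We write $|c|$ for the vector with entries $|c_i|$.

**Lemma 3.1** *Let $c$ be the error vector of a mistake at $x$ by the hypothesis described by $v$. Let $z$ be the code of a positive representation $(u,t)$ that has separation $\lambda$ at $x$. Then*

$$c\cdot v\ge0,\qquad|c\cdot z|\ge\lambda t_j/2,\qquad|c|\cdot z\le2\theta t_j+|c\cdot z|.$$

*Moreover, $c\cdot z<0$ exactly when the $j$th slice of $(u,t)$ agrees with that of $f$ at $x$.*

**Proof:** We have $c\cdot v=\sigma(s_j-w\cdot x)$, which is nonnegative by the choice of $j$ and $\sigma$. Similarly $c\cdot z=\sigma(\theta t_j-u\cdot x)$. The quantity in parentheses is at most $-\lambda t_j/2$ if $u\cdot x\ge t_j$, and at least $\lambda t_j/2$ otherwise. Also, $\sigma=1$ exactly when $f(x)\ge j$. This proves the second inequality and the last assertion. The third inequality follows from $|c|\cdot z=\theta t_j+u\cdot x$. □

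The algorithm is shown in Figure 1. Updating two groups of weights in opposite directions goes back to Littlestone's balanced algorithm [11]. The use of a linear factor in place of an exponential one follows Cesa-Bianchi, Mansour and Stoltz [3].

```
procedure linear_winnow(n, k, λ)
   for i := 1 to N do v_i := 1;
   repeat
      output the hypothesis described by v;
      if a counterexample is returned then
         c := its error vector;
         for i := 1 to N do v_i := v_i * (1 − λ c_i / 8)
   until no counterexample is returned.
```

Figure 1: The Linear Winnow Algorithm.

**Theorem 3.2** *On any domain $X\subseteq\mathbf Z_k^n$, the algorithm in Figure 1 learns every $(\lambda,h,d)$-separable function on a single perceptron with latency $O(n+k)$ and mistake bound*

$$\frac{32\,((k-1)hd+1)\ln(n+k-1)}{\lambda^2}.$$

**Proof:** The latency is clear. Put $\eta=\lambda/8$. The entries of $v$ stay positive, so the thresholds stay ordered. An update decreases $\sum_iv_i$ by $\eta\,c\cdot v\ge0$. Therefore $v_i\le N$ at all times.

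Let $z$ be the code of the target, and put $\Psi=\sum_iz_i\ln v_i$. Initially $\Psi=0$, and by (1) we always have $\Psi\le(Khd+1)\ln N$. We use the inequality $\ln(1+y)\ge y-y^2$, valid for $|y|\le1/2$, together with $c_i^2\le|c_i|$. By Lemma 3.1, an update increases $\Psi$ by at least

$$
\begin{aligned}
-\eta\,c\cdot z-\eta^2|c|\cdot z&\ge\eta(1-\eta)|c\cdot z|-2\theta\eta^2t_j\\
&\ge t_j\left(\frac{\eta(1-\eta)\lambda}{2}-(2-\lambda)\eta^2\right)
=t_j\left(\frac{\lambda^2}{32}+\frac{\lambda^3}{128}\right).
\end{aligned}
$$

Since $t_j\ge1$, the bound follows. □

The algorithm needs no knowledge of $h$ or $d$. It also handles functions that become separable after some unknown inputs are complemented. It suffices to supply both $x_i$ and $K-x_i$, which doubles $n$ and keeps each hypothesis a single perceptron.

## 4 Lower Bounds

Throughout this section $\lambda\le1/2$ and $h\ge4$. We first show that Theorem 3.2 is optimal for general domains. The argument exhibits a large shattered set, as does the binary lower bound in [16]. It uses a standard form of a theorem of Kashin [9], whose proof we include.

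**Lemma 4.1** *For every $p\ge1$ and $q=100p$ there is a matrix $A\in\{\pm1\}^{p\times q}$ with the following property. For each $\xi\in\{\pm1\}^p$, some $y\in[-1,1]^q$ satisfies $Ay/q=\xi/(8\sqrt p)$.*

**Proof:** Choose the entries of $A$ independently and uniformly. For a fixed unit vector $\alpha$, the norm $\|A^T\alpha\|_1$ is a sum of $q$ independent copies of a variable $Y\ge0$. This variable satisfies $\mathbf EY^2=1$, $\mathbf EY^4\le3$ and $\mathbf Ee^{2Y}\le2e^2$. Hölder's inequality gives $\mathbf EY\ge1/\sqrt3$, so $\mathbf Ee^{-sY}\le\exp(-s/\sqrt3+s^2/2)$ for $s\ge0$. By Markov's inequality, with $s=1/\sqrt3-1/4$ for the lower tail,

$$\Pr[\|A^T\alpha\|_1\le q/4]\le e^{-q/20},\qquad\Pr[\|A^T\alpha\|_1\ge2q]\le e^{-q}.$$

The unit sphere has a $(1/17)$-net of size at most $35^p$, and $2\cdot35^pe^{-5p}<1$. So for some $A$, the norm lies between $q/4$ and $2q$ on the whole net. Its maximum $M$ on the sphere satisfies $M\le2q+M/17$, that is, $M\le17q/8$. Its minimum is therefore at least $q/4-M/17\ge q/8$.

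Since $\|A^T\alpha\|_1$ is the support function of the convex set $A[-1,1]^q$, this set contains the ball of radius $q/8$. In particular it contains $q\xi/(8\sqrt p)$. □

**Theorem 4.2** *Suppose $n\ge2\Lambda/\lambda$. There is a domain $X\subseteq\mathbf Z_k^n$ on which every algorithm for learning $(\lambda,h,d)$-separable functions, whatever its hypotheses, has mistake bound at least*

$$\frac{\Lambda}{3000\,\lambda}\left\lfloor\log_2\frac{n\lambda}{\Lambda}\right\rfloor.$$

**Proof:** If $\lambda\le1/8$, take $A$ from Lemma 4.1 with $p=\lfloor(8\lambda)^{-2}\rfloor$, and put $\gamma=1/(8\sqrt p)$. Otherwise take $p=q=\gamma=1$ and $A=(1)$. In both cases

$$\lambda\le\gamma\le1,\qquad p\ge\frac1{128\lambda^2},\qquad q\le\frac2{\lambda^2},$$

and every $\gamma\xi$ with $\xi\in\{\pm1\}^p$ equals $Ay/q$ for some $y\in[-1,1]^q$.

Put $T=d$ if $d\ge4$, and $T=1$ otherwise. The thresholds will be $t_1=1$ and $t_j=T$ for $j\ge2$. Put $J=\lfloor KT(h-1)/2\rfloor$ and $\ell=\lfloor\log_2(n\lambda/\Lambda)\rfloor$. Then $3Khd/64\le J\le Khd/2$, and so $Jq2^\ell\le n$.

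Form $J$ disjoint blocks of inputs, each indexed by the pairs $(i,\beta)\in\{1,\ldots,q\}\times\{\pm1\}^\ell$. For each block, each $l\le\ell$ and each $a\le p$, place one point in $X$. Its coordinate $(i,\beta)$ in that block is $K$ if $\beta_lA_{ai}=1$. All its other coordinates are zero.

Consider one block and arbitrary $\xi^1,\ldots,\xi^\ell\in\{\pm1\}^p$. Choose $y^l\in[-1,1]^q$ with $Ay^l/q=\gamma\xi^l$, and set

$$u_{(i,\beta)}=\frac2{Kq}\prod_{l=1}^{\ell}\frac{1+\beta_ly_i^l}{2}.$$

These weights are nonnegative and total $2/K$. The point indexed by $(l,a)$ has weighted sum

$$1+\frac1q\sum_iA_{ai}y^l_i=1+\gamma\xi_a^l.$$

Do this independently in every block, and give unused inputs weight zero. Every sum is at least $1$ or at most $1-\lambda$. If $T\ge4$, every sum is also at most $2\le(1-\lambda)T$. The width is at most $d$, and the height is at most $2J/(KT)+1\le h$.

Thus each of the $Jp\ell$ points of $X$ can be given either of two labels independently of the others. The adversary forces one mistake on each. Finally, $Jp\ge3Khd/(8192\lambda^2)\ge\Lambda/(3000\lambda)$. □

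For total functions we use a different obstacle. A small auxiliary function will force the learner to leave very little room below its first threshold.

**Definition.** A *frame of precision $Q$* is a positive representation on $m\le d/\lambda$ inputs, computing a function $\varphi$, with two properties.

1. It has separation $\lambda$ on $\mathbf Z_k^m$, width at most $d$, and total weight at most $2t_K$.
2. For every representation $(w,s)$ of $\varphi$ there is an input $y$ with $\varphi(y)=0$ and $w\cdot y\ge s_1-s_K/Q$.

Frames need not be scaled to $t_1=1$. Note that $s_K\ge s_1>0$, because $\varphi(0)=0$.

**Lemma 4.3** *If $d\le1/\lambda$ or $d\ge4K\lambda$, there is a frame of precision $Q$ with $\max\{2,d/(64\lambda)\}\le Q\le d/\lambda$.*

**Proof:** Each frame below has one or two groups of inputs of equal weight. Averaging $w$ over all permutations within the groups gives another representation of $\varphi$. If $y$ satisfies property 2 for the averaged weights, some permutation of $y$ satisfies it for $w$. So we may assume that $w$ is constant on each group.

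Put $r=\lfloor1/\lambda\rfloor$, so that $r\ge2$ and $r\ge1/(2\lambda)$. Observe that, for integer weights, an integer threshold of at most $1/\lambda$ automatically has separation $\lambda$. In the last two cases below, $d\ge4$ and hence $K\ge2$.

*Case 1: $d<4$.* Take $r$ inputs of weight $1$, with all thresholds equal to $r$. The common weight $\alpha$ in $w$ satisfies $r\alpha\ge s_1$. An input $y$ with $r-1$ ones has $\varphi(y)=0$ and $w\cdot y\ge s_1-s_1/r\ge s_1-s_K/r$. Take $Q=r$.

*Case 2: $d\ge4$ and $d\ge4K\lambda$.* Take $m=\lfloor dr/(2K)\rfloor\ge1$ inputs of weight $1$. Put $t_1=r$ and $t_j=dr$ for $j\ge2$. Then

$$r\le dr/4\le Km\le dr/2\le(1-\lambda)dr,$$

so property 1 holds. Inputs with coordinate sums $r$ and $Km$ show that $r\alpha\ge s_1$ and $Km\alpha<s_K$. An input $y$ with coordinate sum $r-1$ therefore has $w\cdot y\ge s_1-\alpha>s_1-s_K/(Km)$. Take $Q=Km\ge d/(8\lambda)$.

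*Case 3: $4\le d\le1/\lambda$.* Put $a=\lfloor d/4\rfloor$ and $b=\lfloor1/(4a\lambda)\rfloor$. Then $a,b\ge1$ and $2ab+2\le4ab\le1/\lambda$. The first group has $ab+1$ inputs of weight $2a$, and the second has $a$ inputs of weight $2ab+1$. Put $t_1=2ab+1$ and $t_j=2a(ab+1)$ for $j\ge2$.

There are at most $3ab\le1/\lambda$ inputs. The total weight is less than $2t_K$, and the width is at most $2a\le d$. If the coordinates in the two groups sum to $i_1$ and $i_2$, the weighted sum is $2a(i_1+bi_2)+i_2$. If this is less than $t_K$, then $i_1+bi_2\le ab$. Hence $i_2\le a$, and the sum is at most $t_K-a\le(1-\lambda)t_K$. So property 1 holds.

Let $\alpha$ and $\beta$ be the values of $w$ on the two groups. Taking $(i_1,i_2)$ equal to $(0,1)$, $(0,a)$ and $(ab+1,0)$ gives

$$s_1\le\beta,\qquad a\beta<s_K\le(ab+1)\alpha.$$

An input $y$ with $(i_1,i_2)=(b,0)$ has $\varphi(y)=0$ and

$$s_1-w\cdot y<\frac{s_K}a-\frac{bs_K}{ab+1}=\frac{s_K}{a(ab+1)}.$$

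Take $Q=a(ab+1)$. The bounds on $Q$ follow from $d/8\le a\le d/4$ and $1/(8\lambda)\le ab\le1/(4\lambda)$. □

The adversary in the next proof refines the classical one for singletons (Angluin [1]).

**Theorem 4.4** *Suppose $n\ge4\Lambda$, and either $d\le1/\lambda$ or $d\ge4K\lambda$. Every algorithm that learns total $(\lambda,h,d)$-separable functions on a single perceptron has mistake bound at least*

$$\frac{\Lambda}{960}\ln\frac n{4\Lambda}.$$

**Proof:** Reserve inputs for a frame from Lemma 4.3. From the remaining inputs form $\lfloor h\rfloor-3\ge h/5$ disjoint groups, each of size at least $n/(2h)$. This is possible because $n\ge2(d/\lambda+h)$.

The target consists of the frame and one hidden input of weight $t_K$ in each group. All other weights are zero. Any nonzero hidden input brings the sum to at least $t_K$, so the separation is still $\lambda$. The height is at most $2+(\lfloor h\rfloor-3)+1\le h$.

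The adversary treats the groups in turn. It keeps a set $C$ of candidates for the hidden input, initially the whole group. Write $1_C$ for the indicator vector of $C$. While $|C|\ge2KQ$, it answers a hypothesis $(w,s)$ by the first rule that applies.

1. If the hypothesis errs on a point supported on the frame, return that point.
2. If $w\cdot1_C<s_K$, return $1_C$ with label $K$.
3. Otherwise let $y$ be as in property 2 of the frame. Let $P$ consist of the $\lceil|C|/(KQ)\rceil$ members of $C$ with the largest weights in $w$. Return $y+K1_P$ with label $0$, and delete $P$ from $C$.

In rule 3 we have $w\cdot1_P\ge s_K/(KQ)$. Hence $w\cdot(y+K1_P)\ge s_1$, and the hypothesis does err. Every choice of surviving candidates is consistent with all answers given.

Rule 3 deletes at most a fraction $3/(2KQ)\le3/4$ of $C$. Since $1-\delta\ge e^{-2\delta}$ for $0\le\delta\le3/4$, it multiplies $|C|$ by at least $e^{-3/(KQ)}$. Each group therefore costs at least

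$$\frac{KQ}3\ln\frac{n}{4hKQ}\ge\frac{Kd}{192\lambda}\ln\frac n{4\Lambda}$$

mistakes. Summing over the groups proves the theorem. □

Some restriction on $d$ is unavoidable in Theorem 4.4.

**Lemma 4.5** *If $1/\lambda<d\le K\lambda$, every total $(\lambda,h,d)$-separable function is $(\lambda,h,1/\lambda)$-separable.*

**Proof:** Scale so that $t_1=1$. By Lemma 2.1, setting all weights below $\lambda$ to zero preserves the function. It also preserves the separation, since every new sum is an old sum.

Each remaining nonzero weight has $Ku_i\ge K\lambda\ge t_K$. The progression $0,u_i,\ldots,Ku_i$ thus crosses the gap below $t_K$, which forces $u_i\ge\lambda t_K$. Every nonzero sum is now at least $\lambda t_K$. Raise all smaller thresholds to $\lambda t_K$. The function and its separation are preserved, the height does not increase, and the width is at most $1/\lambda$. □

**Corollary 4.6** *Fix $\lambda\le1/2$, and let $h\ge4$ and $n\ge(\Lambda/\lambda)^2$. The optimal mistake bound for total functions on a single perceptron is $\Theta(khd\log n)$ if $d\ge4K\lambda$, and $\Theta(kh\log n)$ if $d\le\max\{1/\lambda,K\lambda\}$. The algorithm in Figure 1 attains it.*

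**Proof:** Combine Theorems 3.2 and 4.4 with Lemma 4.5. □

## 5 A k-ary Averaging Algorithm

We now reduce the exponent of $1/\lambda$ for total functions. In this section $\lambda\le1/2$ and $h\ge1$. Fix one representation with $t_1=1$ for each total $(\lambda,h,d)$-separable function, and let $V_0$ be the finite set of their codes. By (1), every $z\in V_0$ has $\|z\|_1\le S$, where $S=2Khd$.

The learner outputs an average of the codes that remain possible. When this average errs, there are two explanations. Either many codes are slightly wrong, or a few are badly wrong. In the first case we gain by counting codes. In the second, the wrong codes can be recognized from a short random sample of their coordinates, and such samples carry little information. We choose the averaging distribution so that both kinds of progress can be charged to one potential.

Sampling coordinates is Maurey's empirical method [15], and the potential is a channel capacity (Gallager [7]). Information is summed over scales in the generalization bounds of Asadi, Abbe and Verdú [2]. Multi-scale methods for realizable online regression appear in Daskalakis and Golowich [5] and in Doron-Arad, Mehalel and Mossel [6].

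**Definition.** A *channel* assigns to each $z\in V_0$ a distribution of finite entropy on a countable set of outputs. Consider finitely many channels $g$, with *prices* $\alpha_g>0$. For a distribution $\mu$ on $V_0$, let $I_g(\mu)$ be the mutual information, in nats, between $z\sim\mu$ and the output of $g$. For nonempty $V\subseteq V_0$, put

$$\Phi(\mu)=\sum_g\alpha_gI_g(\mu),\qquad C(V)=\max\{\Phi(\mu):\mu\text{ is supported on }V\}.$$

The maximum exists because mutual information is continuous in the distribution of a finite input. Clearly $C(V)\ge0$.

**Lemma 5.1** *Let $\mu$ and $\mu'$ attain $C(V)$ and $C(V')$, where $V'\subseteq V$. Let $\nu_g$ and $\nu'_g$ be the corresponding output distributions. For any sets of outputs $A_g$,*

$$C(V)-C(V')\ge\sum_g\alpha_g\left(\tfrac14\nu_g(A_g)-\nu'_g(A_g)\right).$$

**Proof:** Put $\bar\nu_g=(\nu_g+\nu_g')/2$, and let $\mathrm{KL}$ denote relative entropy. Mutual information is the output entropy minus a linear function of the input distribution. Therefore

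$$I_g\!\left(\frac{\mu+\mu'}2\right)=\frac{I_g(\mu)+I_g(\mu')}2+\frac{\mathrm{KL}(\nu_g\|\bar\nu_g)+\mathrm{KL}(\nu'_g\|\bar\nu_g)}2.$$

Since $\Phi((\mu+\mu')/2)\le C(V)$, it follows that

$$C(V)-C(V')\ge\sum_g\alpha_g\mathrm{KL}(\nu'_g\|\bar\nu_g).$$

Jensen's inequality gives $\mathrm{KL}(P\|R)\ge\mathbf E_P\psi-\ln\mathbf E_Re^\psi$ for bounded $\psi$. Taking $\psi=-(\ln2)1_A$ yields $\mathrm{KL}(P\|R)\ge R(A)/2-P(A)$. Apply this with $P=\nu_g'$ and $R=\bar\nu_g$, and use $\bar\nu_g(A_g)\ge\nu_g(A_g)/2$. □

We use two kinds of channel. Put

$$L=\ln(1024\Lambda),\qquad\varepsilon=\min\{1/4,\sqrt{K\lambda L}\}.$$

- There is a *sampling channel* for each $D\in\{\lambda/16,\lambda/8,\lambda/4,\ldots\}$ with $D\le S$. Its price is $D$. It outputs independent Poisson variables $Y_1,\ldots,Y_N$ with means $\rho_Dz_1,\ldots,\rho_Dz_N$, where $\rho_D=(L+1)/(\varepsilon D)$.
- There is a *slice channel* for each $\tau\in\{1,2,4,\ldots\}$ with $\tau\le d$. Its price is $4\varepsilon\tau$. It outputs the list of indices $j$ with $\tau\le t_j<2\tau$, each paired with the truth table of the $j$th slice.

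The algorithm is shown in Figure 2. By Lemma 3.1, the code of the target is never deleted.

```
procedure average(n, k, λ, h, d)
   V := V_0;
   repeat
      μ := a distribution on V that attains C(V);
      output the hypothesis described by the mean of z under μ;
      if a counterexample is returned then
         c := its error vector;
         V := { z in V : c·z < 0 }
   until no counterexample is returned.
```

Figure 2: The Averaging Algorithm.

**Lemma 5.2** *The logarithm of the number of possible outputs of slice channel $\tau$ is at most*

$$\frac{hd}{\lambda\tau}\ln\frac{10n}{\lambda^2}+\frac{16}\lambda\ln k.$$

**Proof:** By Lemma 2.1, inputs of weight less than $\lambda\tau$ do not affect the listed slices, so we may set those inputs to zero. By (1), at most $hd/(\lambda\tau)$ inputs remain.

For each of them, let $\tilde u_i$ be $\min\{u_i,2\tau\}$ rounded up to a multiple of $\lambda^2\tau/4$. Then $\tilde u_i\le(1+\lambda/4)u_i$. For each listed $j$, let $\tilde t_j$ be $t_j$ rounded down to a multiple of $\lambda\tau/4$. Then $\tilde t_j\ge(1-\lambda/4)t_j$.

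If $u\cdot x\ge t_j$, then $\tilde u\cdot x\ge\min\{u\cdot x,2\tau\}\ge t_j\ge\tilde t_j$. Otherwise

$$\tilde u\cdot x\le(1+\lambda/4)(1-\lambda)t_j<\tilde t_j.$$

So the rounded numbers determine the output.

Each $\tilde u_i$ has at most $9/\lambda^2$ possible values. The set of pairs $(i,\tilde u_i)$ can thus be chosen in at most $(10n/\lambda^2)^{hd/(\lambda\tau)}$ ways. There are at most $8/\lambda$ possible values of $\tilde t_j$. Each is taken on a possibly empty interval of indices, for which there are at most $k^2$ choices. □

**Lemma 5.3** $\displaystyle C(V_0)=O\!\left(\left(\frac{L^2Khd}{\varepsilon}+\frac{\varepsilon Lhd}{\lambda}\right)\ln\frac{nk}\lambda\right).$

**Proof:** Mutual information is at most the entropy of the output. For a sampling channel, we compare the output with the following random vector. Choose $m\ge0$ with probability $2^{-m-1}$, draw $m$ indices uniformly from $\{1,\ldots,N\}$, and record how often each occurs. This assigns probability at least $\frac12(2N)^{-\|Y\|_1}$ to each possible output $Y$.

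Since $\mathbf E\|Y\|_1\le\rho_DS$ and $\rho_DS\ge1$, the output entropy is at most

$$\ln2+\rho_DS\ln(2N)\le\rho_DS\ln(4N).$$

Each sampling channel therefore contributes at most $(L+1)S\ln(4N)/\varepsilon$. There are at most $\log_2(64\Lambda)\le2L$ of them.

By Lemma 5.2 and $\tau\le hd$, each slice channel contributes $O(\varepsilon hd\lambda^{-1}\ln(nk/\lambda))$. There are at most $\log_2(2d)\le2L$ of them. □

**Lemma 5.4** *Each mistake of the algorithm in Figure 2 decreases $C(V)$ by at least $\lambda/256$.*

**Proof:** Let $x$, $j$ and $c$ belong to the mistake, let $\mu$ be the distribution in use, and let $V'$ be the new value of $V$. Call $z$ *refuted* if $c\cdot z>0$. Every code has separation $\lambda$ at $x$, so Lemma 3.1 gives $|c\cdot z|\ge\lambda/2$ for all $z\in V$. It also gives $\mathbf E_\mu[c\cdot z]\ge0$. Hence

$$\mathbf E_\mu\max\{c\cdot z,0\}\ge\tfrac12\mathbf E_\mu|c\cdot z|\ge\lambda/4.\tag2$$

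We choose a set of outputs for each channel. For slice channel $\tau$, let $A_\tau$ consist of the lists that contain $j$ and whose $j$th slice disagrees with that of $f$ at $x$. A code in $V'$ never produces such a list. A refuted code with $\tau\le t_j<2\tau$ always does.

For sampling channel $D$, put $T=\sum_iY_i\ln(1+\varepsilon c_i)$ and $A_D=\{T\ge L\}$. Recall that a Poisson variable $Y$ of mean $a$ has $\mathbf E\,b^Y=e^{a(b-1)}$. For $z\in V'$ we obtain

$$\mathbf Ee^T=\exp(\rho_D\varepsilon\,c\cdot z)\le1,$$

so $A_D$ has probability at most $e^{-L}$.

Now define $\Delta(z)=c\cdot z-2\varepsilon|c|\cdot z$. Since $(1+y)^{-1}-1\le-y+2y^2$ for $|y|\le1/2$, every code satisfies

$$\mathbf Ee^{-T}\le\exp(-\rho_D\varepsilon\Delta(z)).$$

If $\Delta(z)\ge D$, the right side is at most $e^{-L-1}$, so $\Pr[T<L]\le1/e$. In the notation of Lemma 5.1, we have shown that

$$\nu_D(A_D)\ge\tfrac12\mu(\Delta\ge D),\qquad\nu'_D(A_D)\le e^{-L},\qquad\nu'_\tau(A_\tau)=0.\tag3$$

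Next, let $z$ be refuted, and let $\tau$ be the power of two with $\tau\le t_j<2\tau$. Lemma 3.1 and $\varepsilon\le1/4$ give $\Delta(z)\ge\frac12c\cdot z-4\varepsilon t_j$. Also $\Delta(z)\le S$, so summing a geometric series gives $\Delta(z)\le\lambda/16+\sum_{D\le\Delta(z)}D$. Therefore

$$c\cdot z\le\frac\lambda8+2\sum_{D\le\Delta(z)}D+16\varepsilon\tau.$$

Take expectations over the refuted codes, and apply (2) and (3):

$$\frac\lambda4\le\frac\lambda8+4\sum_DD\,\nu_D(A_D)+4\sum_\tau4\varepsilon\tau\,\nu_\tau(A_\tau).$$

Thus $\sum_g\alpha_g\nu_g(A_g)\ge\lambda/32$. On the other hand, (3) gives

$$\sum_g\alpha_g\nu'_g(A_g)\le2Se^{-L}=\lambda/256.$$

By Lemma 5.1, $C(V)-C(V')\ge\lambda/128-\lambda/256=\lambda/256$. □

**Theorem 5.5** *Let $\lambda\le1/2$, $h\ge1$ and $\Lambda=(k-1)hd/\lambda$. Every total $(\lambda,h,d)$-separable function can be learned on a single perceptron with mistake bound*

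$$O\!\left(\Lambda\left(\log^2\Lambda+\frac{\log^{3/2}\Lambda}{\sqrt{(k-1)\lambda}}\right)\log\frac{nk}\lambda\right).$$

**Proof:** By Lemmas 5.3 and 5.4, the number of mistakes is at most

$$\frac{256\,C(V_0)}\lambda=O\!\left(\Lambda\left(\frac{L^2}\varepsilon+\frac{\varepsilon L}{K\lambda}\right)\ln\frac{nk}\lambda\right).$$

If $\varepsilon=\sqrt{K\lambda L}$, the inner sum equals $2L^{3/2}/\sqrt{K\lambda}$. Otherwise $\varepsilon=1/4$ and $1/(K\lambda)\le16L$, so the inner sum is $O(L^2)$. Finally, $L=O(\log\Lambda)$ because $\Lambda\ge2$. □

We claim no useful bound on the latency of Figure 2. The exact maximization in it is not an obstacle to computability. There are finitely many targets, hypothesis functions and counterexamples, so for rational parameters a strategy at least as good can be found by exhaustive search.

**Corollary 5.6** *Suppose the hypotheses of Theorem 4.4 hold, $n\ge(\Lambda/\lambda)^2$, and $K\lambda\ge1$. The optimal mistake bound for total functions on a single perceptron lies between $\Omega(\Lambda\log n)$ and $O(\Lambda\log^2\Lambda\,\log n)$.*

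**Proof:** Combine Theorems 4.4 and 5.5. □

The binary case is also of interest. An *$r$-of-$m$ function* is true when at least $r$ of $m$ designated Boolean inputs are true. Littlestone's bound for these functions is $O(mr\log n)$ [10].

**Corollary 5.7** *For $2\le r\le m\le n$, the $r$-of-$m$ functions can be learned on a single binary perceptron with mistake bound*

$$O\big(m(\sqrt r\,\log^{3/2}m+\log^2m)\log n\big).$$

**Proof:** These functions are total and $(1/r,m/r,1)$-separable, so $\Lambda=m$. Apply Theorem 5.5. □

It is instructive to compare unrestricted hypotheses. A function is determined by the outputs of its slice channels, so Lemma 5.2 gives $\ln|V_0|=O(hd\lambda^{-1}\log(nk/\lambda))$. The halving algorithm makes $O(\ln|V_0|)$ mistakes. Theorem 4.4 thus shows that confining the learner to one perceptron costs a factor of order $K$.

For $k=2$, the conversion of [8] multiplies the unrestricted bound by at least the dual Helly number. That number is at least $Q=\lfloor1/\lambda\rfloor$ here, for $h\ge4$ and $n\ge2Q$. To see this, take the frame of Case 1 and a set $C$ of $Q$ further inputs. No perceptron fits all of the following: the frame, the positive example $1_C$, and the negative examples $y+1_{\{i\}}$ with $\varphi(y)=0$ and $i\in C$. Yet any fewer than $Q$ of these examples are fitted by a target. Applied to the halving bound, the conversion therefore gives nothing better than $h\lambda^{-2}\log n$.

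## 6 Conclusion

The quadratic dependence on the width in the $k$-ary winnow bound can be made linear at no cost in latency. For large $n$, the resulting algorithm is optimal up to a constant factor when only the presented examples are separated. It is also optimal for total functions of any fixed separation, outside the window $K\lambda<d<4K\lambda$. For total functions, a single perceptron can moreover reduce the exponent of $1/\lambda$ from $2$ to $3/2$, and to the optimal value $1$ when $K\lambda\ge1$, up to logarithmic factors.

Two questions are not settled here. When $K\lambda<1$, our bounds for total functions differ by a factor $(K\lambda)^{-1/2}$, in addition to logarithms. We also have no algorithm of polynomial latency that attains the bound of Theorem 5.5.
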